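# Privacy in Index Coding: What Redesigning the Linear Code Can and Cannot Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-limited-access scheme starts from an index code of length $T$ and re-encodes it so that each of the $n$ clients reads at most $k$ transmissions. We ask how much is gained if the server may instead choose any binary scalar linear code. On some instances the gain is exponential: re-encoding any optimal code takes $\Omega(k2^{T/k})$ transmissions, although $T+1$ suffice with each client reading one. In the worst case the gain is small. If $k\log n\le(1-\varepsilon)T$, some instances with a code of length $T$ require $\Omega_\varepsilon(n/\log n)$ transmissions. If $\log n\ge CT/\log T$, for an absolute constant $C$, every instance with a code of length $T$ can be served with $O(n/\log n)$ transmissions and $k=1$. For fixed $k$ and $n=\lceil2^{\alpha T}\rceil$, with fixed positive $\alpha\ne1/k$, we determine the worst-case length to be $\Theta(\min\{n/\log n,\,2^{T/k}\})$.

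## I. Introduction

Index coding uses the side information of clients to shorten a broadcast [3]. The coding matrix, however, tells each client something about what the others want and have. Karmoose, Song, Cardone and Fragouli [1], [2] limit this leakage by showing each client only $k$ rows of the matrix.

Their design has two steps. First, a code of length $T$ is chosen, which fixes the linear combination that each client computes. Then new transmissions are chosen so that each combination is a sum of at most $k$ of them. Scheme-1 of [1] does this with $O(k2^{T/k})$ transmissions. A counting bound shows that this order is necessary when all $2^T-1$ combinations occur.

That bound constrains only the second step. A client does not need one particular combination, since any combination that isolates its request will do. To see how far the results of [1] can be improved, one must therefore allow the code itself to change. Our contributions, all for binary scalar linear codes, are the following.

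1. We construct instances on which fixing the code first is exponentially wasteful. Every optimal code leads to the full-space case of [1], yet one more transmission allows $k=1$.
2. We prove lower bounds that hold for every choice of code. For $k\log n\le(1-\varepsilon)T$ the bound is $\Omega_\varepsilon(n/\log n)$, whereas the counting bound of [1] never exceeds $\lceil kn^{1/k}\rceil$. For $k\le T/2$ and $n\ge T^22^{T/k}$, we show that Scheme-1 remains order-optimal in the worst case.
3. We show that the bound $n/\log n$ is attained on every instance, already with $k=1$, when $\log n\ge CT/\log T$. For smaller $n$ it is attained within a factor $O(\log T)$.

Section II sets up the problem and states the main theorem. Section III gives the example, Section IV the lower bounds, and Section V the matching scheme. Section VI covers related work.

## II. Problem Formulation and Previous Results

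**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and ranks and inner products are over $\mathbb F_2$. The weight of a vector is its number of ones. The principal submatrix of $\mathbf M$ on a set $\mathcal S$ is $\mathbf M[\mathcal S]$. For a vector $\mathbf a$, we write $\hat{\mathbf a}=(\mathbf a,1)$.

**Index Coding.** An instance $I$ has $m$ messages and $n$ clients. Client $i$ knows the messages in $\mathcal S_i\subset[m]$ and requests $q_i\notin\mathcal S_i$. A *code* of length $s$ is a matrix $\mathbf A\in\mathbb F_2^{s\times m}$ together with decoding vectors $\mathbf u_i\in\mathbb F_2^s$, such that $\mathbf g_i=\mathbf u_i\mathbf A$ equals $1$ at $q_i$ and $0$ outside $\mathcal S_i\cup\{q_i\}$. The least possible length is the *minrank* of $I$ [3]. An instance is *square* if $m=n$ and $q_i=i$ for all $i$.

**Problem Formulation.** A code has *access* $k$ if every $\mathbf u_i$ has weight at most $k$. Let $L_k(I)$ be the least length of such a code, and define

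$$\Lambda_k(n,T)=\max\{L_k(I): I\text{ has }n\text{ clients and minrank at most }T\}.$$

The schemes of [1] are codes of access $k$ with matrix $\mathbf{PA}$, where $\mathbf A$ is given. In particular, they never increase the rank. Scheme-1 splits the $T$ coordinates into $k$ nearly equal blocks and sends every nonzero combination within each block. For $k\le T$ this gives

$$\Lambda_k(n,T)\le k2^{\lceil T/k\rceil}\le 2k\,2^{T/k}.\tag{1}$$

Our main result follows from (1) and Theorems IV.1, IV.2 and V.1.

**Theorem II.1.** *There is an absolute constant $C$ for which the following hold.*

*(a) Let $0<\varepsilon<1$, let $n$ be large in terms of $\varepsilon$, and let $k\log n\le(1-\varepsilon)T$. Then*

$$\frac{\varepsilon^3}{1536}\cdot\frac n{\log n}\le\Lambda_k(n,T)\le C\,\frac{n\log T}{\log n}.$$

*If also $\log n\ge CT/\log T$, then $\Lambda_k(n,T)\le Cn/\log n$.*

*(b) If $T\ge8$, $k\le T/2$ and $n\ge T^22^{T/k}$, then*

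$$\tfrac1{32}k2^{T/k}\le\Lambda_k(n,T)\le2k2^{T/k}.$$

Thus, for fixed $k$ and $n=\lceil2^{\alpha T}\rceil$, the worst-case length is $\Theta(n/\log n)$ when $0<\alpha<1/k$, and $\Theta(2^{T/k})$ when $\alpha>1/k$. We do not determine the order in the window $n=2^{(1+o(1))T/k}$ below $T^22^{T/k}$. There, for fixed $k$, our bounds differ by a factor of at most $O(T)$.

**Instances.** Let

$$\Omega=\{(\mathbf a,\mathbf b)\in\mathbb F_2^T\times\mathbb F_2^T:\langle\mathbf a,\mathbf b\rangle=1\},\qquad|\Omega|=(2^T-1)2^{T-1}.$$

A list of pairs $(\mathbf a_i,\mathbf b_i)\in\Omega$ defines a square instance, in which client $i$ knows message $j\ne i$ exactly when $\langle\mathbf a_i,\mathbf b_j\rangle=1$. The columns $\mathbf b_j$ and decoding vectors $\mathbf a_i$ form a code of length $T$. The *complete instance* lists every pair once. The *planted instance* draws $n$ pairs independently and uniformly.

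Any code for such an instance, with columns $\mathbf v_j$, satisfies

$$\langle\mathbf u_i,\mathbf v_i\rangle=1,\qquad\langle\mathbf u_i,\mathbf v_j\rangle=1\ \Longrightarrow\ \langle\mathbf a_i,\mathbf b_j\rangle=1.\tag{2}$$

The last equality is equivalent to $\langle\hat{\mathbf a}_i,\hat{\mathbf b}_j\rangle=0$.

**Lemma II.2.** *For every subspace $\mathcal W\subseteq\mathbb F_2^{T+1}$, at most a fraction $1/(2^T-1)$ of the pairs in $\Omega$ satisfy $\hat{\mathbf a}\in\mathcal W$ and $\hat{\mathbf b}\in\mathcal W^\perp$.*

**Proof:** At most half of the vectors in a subspace end in $1$. So there are at most $|\mathcal W||\mathcal W^\perp|/4=2^{T-1}$ such pairs. ∎

## III. The Cost of Fixing the Code First

Any square instance can be hidden inside a larger one that is easy to serve with access $1$, but only by codes of high rank.

**Theorem III.1.** *Let $H$ be a square instance with $n_0$ clients and minrank $T$, and let $R>T$ be an integer. There is a square instance $I$ with $Rn_0$ clients such that:*

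*(a) $I$ has minrank $T$, and $L_1(I)\le R$;*

*(b) every code for $I$ of rank less than $R$ yields a code for $H$, by keeping $n_0$ of its columns and $n_0$ of its decoding vectors.*

**Corollary III.2.** *For all $R>T\ge1$ there is an explicit instance with minrank $T$ and $L_1\le R$, in which every code of rank less than $R$ has at least $2^T-1$ distinct vectors $\mathbf g_i$. If such a code has access $k\le T$, its length is at least $(k/e)2^{T/k}$.*

**Example:** Take $T=40$, $R=41$ and $k=2$. Whichever optimal code the server starts from, the approach of [1] needs more than $700{,}000$ transmissions. A code of length $41$ serves the same clients with access $1$.

**Proof of Theorem III.1:** Index the clients and messages of $I$ by pairs $(h,l)\in[n_0]\times[R]$. Client $(h,l)$ knows every other message $(h',l')$, except when both of the following hold:

- $h\ne h'$, and $h$ does not know $h'$ in $H$;
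- $l\ne l'$.

For each $l$, the sum of the messages with second index $l$ serves all clients with second index $l$. Hence $L_1(I)\le R$. Repeating each column of a code for $H$ exactly $R$ times gives a code for $I$, so the minrank of $I$ is at most $T$.

Now take a code for $I$ of rank less than $R$. For each $h$, the vectors $\mathbf g_{(h,1)},\dots,\mathbf g_{(h,R)}$ are dependent. Choose $l(h)$ so that $\mathbf g_{(h,l(h))}$ lies in the span of the others, and keep the columns and decoding vectors indexed by $(h,l(h))$.

Suppose that $h\ne h'$ and $h$ does not know $h'$. Every $\mathbf g_{(h,l)}$ with $l\ne l(h')$ vanishes at $(h',l(h'))$. If $l(h)\ne l(h')$, this includes $\mathbf g_{(h,l(h))}$. If $l(h)=l(h')$, then $\mathbf g_{(h,l(h))}$ is a sum of such vectors, so it vanishes there too. We have therefore obtained a code for $H$. This proves (b), and shows that the minrank of $I$ is at least $T$. ∎

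**Proof of Corollary III.2:** Let $H$ be the complete instance, and consider any code for it. If clients $i$ and $j$ have the same vector $\mathbf g$, then $\langle\hat{\mathbf a}_i,\hat{\mathbf b}_j\rangle=0$ by (2). Apply Lemma II.2 to the span of their $\hat{\mathbf a}_i$. It shows that at most a fraction $1/(2^T-1)$ of the clients share any one vector. So there are at least $2^T-1$ distinct nonzero $\mathbf g_i$, and $H$ has minrank $T$.

By Theorem III.1, the same count holds for all codes for $I$ of rank less than $R$. If such a code has length $s$ and access $k\le T$, then $s\ge T\ge k$ and $2^T\le\sum_{j=0}^k\binom sj\le(es/k)^k$. ∎

## IV. Lower Bounds for All Linear Codes

We next show that redesigning the code helps little on the planted instance.

**Theorem IV.1.** *Let $T\ge8$, $k\le T/2$ and $n\ge T^2$. With probability at least $1-2^{-n}$, the planted instance satisfies*

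$$L_k>\frac{nk}{32T^2}\log\Big(1+\frac{T^22^{T/k}}n\Big).$$

**Theorem IV.2.** *Fix $0<\varepsilon<1$, let $c=\varepsilon^3/1536$, and suppose that $k\log n\le(1-\varepsilon)T$. The planted instance satisfies $L_k>cn/\log n$ with probability tending to $1$ as $n\to\infty$, uniformly in $k$ and $T$.*

Since $\log(1+y)\ge y$ on $[0,1]$, Theorem IV.1 gives the lower bound in Theorem II.1(b). Theorem IV.2 gives, for example, instances with minrank $O(k\log n)$ on which access $k$ costs $\Omega(n/\log n)$ transmissions.

Its range is sharp. If $(1+\varepsilon)T/\log n\le k\le T$, then (1) gives length at most $2kn^{1/(1+\varepsilon)}$.

Theorem IV.1 also gives a version of the example with nearly the largest possible gap in terms of $n$.

**Corollary IV.3.** *For fixed $k$ and infinitely many $n$, there is an instance with $n$ clients and $L_1=O(\log n)$, on which every $k$-limited-access scheme obtained from an optimal code has length $\Omega(n/\log^3n)$.*

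**Proof:** Take a planted instance with $\lceil T^22^{T/k}\rceil$ clients and $L_k>k2^{T/k}/32$. Add the $T$ pairs $(\mathbf e_t,\mathbf e_t)$ of unit vectors. This makes the minrank exactly $T$ and does not decrease $L_k$. Now apply Theorem III.1 with $R=T+1$, so that $n=\Theta(T^32^{T/k})$. ∎

### A. Fixed decoding vectors

There are too many coding matrices for a union bound. The next lemma handles all of them at once, so that only the sparse decoding vectors have to be counted.

**Lemma IV.4.** *Fix $\mathbf u_1,\dots,\mathbf u_n\in\mathbb F_2^s$. The probability that the planted instance has a code with these decoding vectors is at most $2^{-n(T-2)+sT^2}$.*

**Proof:** Define the subspaces

$$\mathcal Z_i=\operatorname{span}\{\mathbf u_h\otimes\hat{\mathbf a}_h:h<i\},\qquad\mathcal W_i=\{\mathbf z\in\mathbb F_2^{T+1}:\mathbf u_i\otimes\mathbf z\in\mathcal Z_i\}.$$

Let $E_i$ be the event that $\hat{\mathbf a}_i\in\mathcal W_i$ and $\hat{\mathbf b}_i\in\mathcal W_i^\perp$. The space $\mathcal W_i$ depends only on the first $i-1$ pairs. By Lemma II.2, given those pairs, $E_i$ has probability at most $2^{1-T}$.

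Suppose that a code exists, with columns $\mathbf v_j$. By (2), the linear functional

$$\mathbf u\otimes\mathbf z\mapsto\langle\mathbf u,\mathbf v_i\rangle\langle\mathbf z,\hat{\mathbf b}_i\rangle$$

vanishes on every $\mathbf u_h\otimes\hat{\mathbf a}_h$, and hence on $\mathcal Z_i$. Since $\langle\mathbf u_i,\mathbf v_i\rangle=1$, it follows that $\hat{\mathbf b}_i\in\mathcal W_i^\perp$ for every $i$.

Moreover, $\hat{\mathbf a}_i\notin\mathcal W_i$ only when $\dim\mathcal Z_{i+1}>\dim\mathcal Z_i$, which happens at most $s(T+1)$ times. So at least $n-s(T+1)$ of the events $E_i$ occur. A union bound over the set of these indices bounds the probability by

$$2^n\,2^{-(T-1)(n-s(T+1))}\le2^{-n(T-2)+sT^2}.\qquad∎$$

Theorem IV.1 follows by summing over decoding vectors of weight at most $k$. The calculation is in Appendix 1.

### B. Proof of Theorem IV.2

Put $\eta=\varepsilon/4$ and $\delta=\eta^2/3$, so that $c=\varepsilon\delta/32$. Throughout, $n$ is large.

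If $\log n>\delta T$, then Theorem IV.1 applies. Its logarithm is at least $T/k-\log n\ge\varepsilon T/k$, and so $L_k>\varepsilon n/(32T)>cn/\log n$. From now on, assume that $\log n\le\delta T$.

*Step 1: the vectors $\mathbf b_j$ are nearly independent.* We claim that, with probability $1-o(1)$, any $t\le T$ of them have rank at least $(1-\eta)t$.

Otherwise, fewer than $(1-\eta)t$ of these $t$ vectors span the rest, and the rest number more than $\eta t$. The $\mathbf b_j$ are independent uniform nonzero vectors, so each of the rest lies in that span with probability at most $2^{-\eta T}$. The failure probability is thus at most

$$\sum_{t\ge1}\big(2n\,2^{-\eta^2T}\big)^t\le\sum_{t\ge1}n^{-t}=o(1).$$

Fix vectors $\mathbf b_j$ with this property. The $\mathbf a_i$ remain independent, each uniform subject to $\langle\mathbf a_i,\mathbf b_i\rangle=1$. Call a set of positions in $[n]^2$ *allowed* if $\langle\mathbf a_i,\mathbf b_j\rangle=1$ at each of its positions $(i,j)$. A fixed set with $w_i$ positions in row $i$ is allowed with probability at most

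$$\prod_{i:\,w_i>0}2^{\,1-(1-\eta)\min\{w_i,T\}}.\tag{3}$$

Suppose that a code of access $k$ and length $s=\lfloor cn/\log n\rfloor$ exists; shorter codes can be padded with zero rows. Let $M_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$. The matrix $\mathbf M$ has unit diagonal and rank at most $s$, and its ones form an allowed set. Call a row *light* if its weight is at most $2T$, and *heavy* otherwise.

*Step 2: at least $n/2$ rows are light.* We use two facts from [5, Lemmas 4 and 2].

- Every square matrix has a nonempty principal submatrix $\mathbf M'$ whose ratio $\rho'$ of rank to order is at most that of the matrix, and which has a row basis and a column basis with at most $2w\rho'$ ones each. Here $w$ is the number of ones in $\mathbf M'$.
- A matrix is determined by a row basis, a column basis and their indices.

Apply the first fact to the principal submatrix on the light rows. This gives $\rho'\le\rho:=2c/\log n$.

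Every column of $\mathbf M'$ is nonzero, so it contains a one of the row basis. Hence $\mathbf M'$ has order at most $2w\rho$, and in particular $w\ge1/(2\rho)$. The positions of the ones in the two bases determine the index set of $\mathbf M'$ and the indices of the bases, and so determine $\mathbf M'$. For a given $w$, there are therefore at most

$$(n^2+1)^{4w\rho}\le2^{24cw}\le2^{w/8}$$

possibilities for $\mathbf M'$. Its rows have weight at most $2T$. By (3), each possibility is allowed with probability at most $2^{2w\rho-3w/8}\le2^{-w/4}$. This case thus has probability at most $\sum_{w\ge1/(2\rho)}2^{-w/8}=o(1)$.

*Step 3: more than $n/2$ rows are heavy.* We will describe $T$ ones in each of many rows, using noticeably fewer than $T$ bits per row.

Let $w_i$ be the weight of row $i$. Scan the heavy rows in order of nondecreasing weight, and keep $i$ if $\mathbf u_i$ is outside the span of the decoding vectors already kept. The resulting set $\mathcal E$ has at most $s$ elements. For each heavy $i$, the vector $\mathbf u_i$ has a unique expansion in the $\mathbf u_h$, $h\in\mathcal E$, and this expansion uses only indices with $w_h\le w_i$.

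Give the columns independent uniform labels $\xi_j\in[0,1]$. For heavy $i$, let

$$\mathcal C_i=\{j:\xi_j\le2T/w_i\},$$

and let $X_i$ be the number of ones of row $i$ in $\mathcal C_i$. Then $X_i$ is binomial with mean $2T$, so Chebyshev's inequality gives $\Pr[X_i<T]\le2/T\le1/8$. By two applications of Markov's inequality, we can fix distinct labels such that

- $\sum_{h\in\mathcal E}X_h\le8Ts$, and
- at least half of the heavy rows have $X_i\ge T$.

Choose a set $\mathcal J$ of $\lceil n/4\rceil$ heavy rows with $X_i\ge T$, and record the following data.

| Data | Number of possibilities |
|---|---|
| $\mathcal J$, $\mathcal E$, the order of the labels, and the sizes of $\mathcal C_i$ for $i\in\mathcal J\cup\mathcal E$ | at most $n^{3n}\le2^{3\delta nT}$ |
| $\mathbf u_i$ for $i\in\mathcal J\cup\mathcal E$ | at most $(s+1)^{k(\lvert\mathcal J\rvert+s)}\le2^{(1-\varepsilon)T\lvert\mathcal J\rvert+cnT}$ |
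| the ones of row $h$ in $\mathcal C_h$, for all $h\in\mathcal E$ | at most $(n^2+1)^{8Ts}\le2^{24cnT}$ |

These data determine row $i$ on $\mathcal C_i$ for every $i\in\mathcal J$. Indeed, row $i$ is a known sum of rows $h\in\mathcal E$ with $w_h\le w_i$, and $\mathcal C_i\subseteq\mathcal C_h$ for each of them.

So the data specify an allowed set with at least $T$ positions in each row of $\mathcal J$. By (3) and $n\le4|\mathcal J|$, the logarithm of the probability of this case is at most

$$|\mathcal J|\,T\Big(-\frac{3\varepsilon}4+\frac1T+12\delta+100c\Big)\le-\frac\varepsilon4|\mathcal J|\,T.$$

Here we used $1/T\le\varepsilon/8$, $12\delta\le\varepsilon/4$ and $100c\le\varepsilon/8$. Both cases have probability $o(1)$. ∎

## V. A Scheme with Access One for General Instances

**Theorem V.1.** *There is an absolute constant $C$ such that every instance with $n\ge2$ clients and a code of length $T\ge2$ satisfies $L_1\le Cn\log T/\log n$. If $\log n\ge CT/\log T$, then $L_1\le Cn/\log n$.*

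This saving is not always available to schemes that must reproduce given vectors $\mathbf g_i$. Suppose that $\mathbf A$ has rank $T$ and that its decoding vectors are independent and uniform among nonzero vectors. A suitable $\mathbf P$ with $s$ rows exists with probability at most $2^{sT}(s+1)^{kn}(2^T-1)^{-n}$. This is $o(1)$ when $k\log n\le(1-\varepsilon)T$ and $s\le\varepsilon n/2$. The counting argument is that of Erdős and Newman [9].

To prove the theorem, let $M_{ij}$ be the entry of $\mathbf g_i$ at position $q_j$. The matrix $\mathbf M$ has unit diagonal and rank at most $T$. Call $\mathcal K$ a *clique* if $\mathbf M[\mathcal K]$ is all ones. One transmission, the sum of the distinct messages requested in $\mathcal K$, serves the whole clique. Indices with equal rows form a clique, because then $M_{ij}=M_{jj}=1$.

**Lemma V.2.** *There is an absolute constant $c_0$ with the following property. Let $\mathbf M$ have order $n\le4^T$, unit diagonal and rank at most $T$, where $T\ge2$. Then $\mathbf M$ has a clique of size at least*

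$$\max\Big\{\frac{\log n}{\log(T^2+1)},\ \frac15\Big(\log n-\frac{c_0T}{\log T}\Big)\Big\}.$$

The second bound comes from a greedy search that lowers a rank whenever it gets stuck. Let $\beta(\mathbf N)$ denote the average of $(-1)^{N_{ij}}$ over all entries of $\mathbf N$. The next lemma is proved in Appendix 2.

**Lemma V.3.** *There is an absolute constant $c_1$ such that the following holds for large $T$. Let $\mathbf N$ have order $p\le4^T$ and rank $r$, with $T/\log T\le r\le2T$ and $|\beta(\mathbf N)|\ge1/4$. Then $\mathbf N$ has a principal submatrix of order at least $p\,2^{-c_1r/\log T}$ and rank at most $2r/3$.*

**Proof of Lemma V.2:** Join distinct $i,j$ when $M_{ij}=M_{ji}=1$. The entrywise product of $\mathbf M$ and $\mathbf M^{\mathsf T}$ has rank at most $T^2$, and it restricts to the identity on an independent set. So independent sets have size at most $T^2$. By the Erdős–Szekeres bound, any $\binom{T^2+t}t\le(T^2+1)^t$ vertices contain a clique of size $t+1$. This proves the first bound.

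For the second, we may assume that $T$ is large, by increasing $c_0$. Put $\tau=T/\log T$ and $\mathbf Q=\mathbf M+\mathbf M^{\mathsf T}$. We maintain a clique $\mathcal K$ and a disjoint set $\mathcal S$ whose members are joined to all of $\mathcal K$. Start with $\mathcal K=\emptyset$ and $\mathcal S=[n]$, and repeatedly apply the first rule that fits.

1) If $|\mathcal S|<32$ or $\operatorname{rank}\mathbf M[\mathcal S]\le\tau$, stop.

2) If $0<\operatorname{rank}\mathbf Q[\mathcal S]\le\tau$, replace $\mathcal S$ by a largest class of equal rows of $\mathbf Q[\mathcal S]$. On this class $Q_{ij}=Q_{jj}=0$, so the rule is used at most once.

3) If $\beta(\mathbf M[\mathcal S])\ge1/4$ or $\beta(\mathbf Q[\mathcal S])\le-1/4$, shrink $\mathcal S$ by applying Lemma V.3 to that matrix. Its rank exceeds $\tau$, because it is nonzero and rules 1) and 2) do not apply.

4) Otherwise, the fraction of pairs $(i,j)\in\mathcal S^2$ with $M_{ij}=M_{ji}=1$ is

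$$\tfrac14\big(1-2\beta(\mathbf M[\mathcal S])+\beta(\mathbf Q[\mathcal S])\big)\ge\tfrac1{16}.$$

So some $i\in\mathcal S$ has at least $|\mathcal S|/16-1\ge|\mathcal S|/32$ neighbours in $\mathcal S$. Add $i$ to $\mathcal K$, and replace $\mathcal S$ by these neighbours.

The two ranks start at no more than $T$ and $2T$, and they never increase. Each use of rule 3) multiplies one of them by at most $2/3$. So the process stops, and rule 3) lowers $\log|\mathcal S|$ by at most $9c_1\tau$ in total. At the end,

$$\log|\mathcal S|\ge\log n-5|\mathcal K|-(9c_1+1)\tau.$$

If $|\mathcal S|<32$, then $\mathcal K$ has the required size with $c_0=9c_1+2$, since $\tau\ge5$. Otherwise, equal rows of $\mathbf M[\mathcal S]$ give a clique $\mathcal S'$ with $\log|\mathcal S'|\ge\log|\mathcal S|-\tau$. Then $\mathcal K\cup\mathcal S'$ is a clique of size at least $|\mathcal K|+\frac15\log|\mathcal S'|$, which again suffices. ∎

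**Proof of Theorem V.1:** If $n>4^T$, the classes of equal rows cover the clients with at most $2^T<\sqrt n$ cliques.

Otherwise, remove largest cliques while at least $\sqrt n$ clients remain, and serve the rest individually. By Lemma V.2, each removed clique has size at least $\log n/(2\log(T^2+1))$. If $\log n\ge4c_0T/\log T$, each has size at least $(\log n)/20$. Since $\sqrt n=O(n/\log n)$, both bounds follow. ∎

## VI. Related Work

The bounds in [1] and in its extended version [2] concern the reconstruction of given vectors $\mathbf g_i$. As in those papers, we treat $k$ as the privacy parameter. We make no claim about vector or nonlinear codes.

Codes of bounded access were introduced by Haviv and Langberg [4] as locally decodable index codes, and they proved lower bounds for random graphs. Golovnev, Regev and Weinstein [5] later showed that a dense random graph has minrank $\Theta(n/\log n)$. A limit on access therefore costs only a constant factor there. Theorem IV.2 obtains the same order of length on instances whose minrank can be logarithmic. Step 2 of its proof follows [5], while Lemma IV.4 and Step 3 handle the dense rows that the planted code makes possible. Natarajan, Krishnan, Lalitha and Dau [6] studied the trade-off between rate and locality, including exact results for scalar linear codes at minrank $n-1$.

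The complete instance is a directed form of the universal graph for minrank [10], [11]. Taking a product with a complete graph to control all optimal solutions is an idea from graph colouring [12]. Theorem III.1 adapts it to rank.

Lemma V.3 combines approximate duality [7], [8] with the rank-halving argument of Nisan and Wigderson [13]. A form of approximate duality that allows repeated vectors also appears in [14]. Stronger bounds for approximate duality were recently announced in [15], and we do not use them.

## Appendix 1

We prove Theorem IV.1. Put

$$y=T^22^{T/k}/n,\qquad\lambda=\log(1+y),\qquad\sigma=\frac{nk\lambda}{32T^2},\qquad s=\lfloor\sigma\rfloor.$$

Let $V$ be the number of vectors of weight at most $k$ in $\mathbb F_2^s$. Shorter codes can be padded with zero rows, so Lemma IV.4 gives

$$\log\Pr[L_k\le\sigma]\le n\big(\log V-T+2+k\lambda/32\big).\tag{4}$$

If $\sigma\ge k$, then $V\le(e\sigma/k)^k=2^T\big(e\lambda/(32y)\big)^k$. Also,

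$$y=2^\lambda-1=2^{\lambda/2}\cdot2\sinh\big(\tfrac12\lambda\ln2\big)\ge2^{\lambda/2}\lambda\ln2.$$

Since $e/(8\ln2)<1/2$, we obtain

$$\log V-T+2\le k\log\frac{e\lambda}{8y}\le-k\Big(1+\frac\lambda2\Big).$$

Hence (4) is at most $-nk$.

If $\sigma<k$, then $\log V\le k\le T/2$. Since $n\ge T^2$, we also have $\lambda\le2T/k$. Hence (4) is at most $n(2-7T/16)\le-n$. ∎

## Appendix 2

We prove Lemma V.3 using the following theorem. It is [7, Lemma 1.10], whose hypothesis, the polynomial Freiman–Ruzsa conjecture over $\mathbb F_2$, was proved in [8].

*There is an absolute constant $c_2$ such that the following holds. Suppose that $(-1)^{\langle\mathbf x,\mathbf y\rangle}$ has average at least $2^{-\sqrt r}$ in absolute value over $\mathcal A\times\mathcal B$, where $\mathcal A,\mathcal B\subseteq\mathbb F_2^r$. Then $\langle\mathbf x,\mathbf y\rangle$ is constant on some $\mathcal A'\times\mathcal B'$, where $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$ each have relative size at least $2^{-c_2r/\log r}$.*

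Write $N_{ij}=\langle\mathbf x_i,\mathbf y_j\rangle$ with $\mathbf x_i,\mathbf y_j\in\mathbb F_2^r$. For $t\in[p]$, let $\mathcal A_t$ be the set of vectors that occur at least $t$ times among the $\mathbf x_i$. Define $\mathcal B_t$ in the same way from the $\mathbf y_j$. Then $\sum_t|\mathcal A_t|=\sum_t|\mathcal B_t|=p$, and

$$p^2\beta(\mathbf N)=\sum_{t,t'}\ \sum_{\mathbf x\in\mathcal A_t,\ \mathbf y\in\mathcal B_{t'}}(-1)^{\langle\mathbf x,\mathbf y\rangle}.$$

Put $K=16(1+\ln p)$. Discard every $\mathcal A_t$ with $t|\mathcal A_t|<p/K$, and do the same for the $\mathcal B_t$. On each side, the discarded sets have total size at most $(p/K)\sum_{t\le p}1/t\le p/16$. So the sum changes by at most $p^2/8$. Some remaining pair $\mathcal A_t,\mathcal B_{t'}$ therefore has average at least $1/8\ge2^{-\sqrt r}$ in absolute value.

Apply the theorem to this pair, and set

$$\mathcal I=\{i:\mathbf x_i\in\mathcal A'\},\qquad\mathcal J=\{j:\mathbf y_j\in\mathcal B'\}.$$

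Every vector of $\mathcal A'$ occurs at least $t$ times, and every vector of $\mathcal B'$ at least $t'$ times. Hence both sets have size at least $2^{-c_2r/\log r}p/K$. For large $T$ we have $\log r\ge\frac12\log T$ and $\log K\le r/\log T$. So both sizes are at least $p\,2^{-c_1r/\log T}$, with $c_1=2c_2+1$.

The matrix $\mathbf N$ is constant on $\mathcal I\times\mathcal J$. Sylvester's rank inequality gives

$$\operatorname{rank}\{\mathbf x_i\}_{i\in\mathcal I}+\operatorname{rank}\{\mathbf y_j\}_{j\in\mathcal J}\le r+1.$$

Thus $\mathbf N[\mathcal I]$ or $\mathbf N[\mathcal J]$ has rank at most $(r+1)/2\le2r/3$. ∎
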